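# On the Price of Untrusted Sensitivity Bounds in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy wrapper releases the value of a function $f$ supplied by an untrusted analyst. It must be $(\varepsilon,\delta)$-differentially private for every $f$, and accurate whenever $f$ has sensitivity one on the subsets of the input. For real-valued functions, this distrust is known to cost only a constant factor. We show that for functions into Euclidean $\mathbb R^d$ and polynomially small $\delta$, the optimal error is
$$\Theta\Big(\min\Big\{\frac d\varepsilon,\ \frac{\sqrt d\,\log(1/\delta)}{\varepsilon^{3/2}}\Big\}\Big).$$
In high dimensions, this improves the best previous wrapper by a factor of $\sqrt{\log(1/\delta)/\varepsilon}$. It also exceeds the error of the Gaussian mechanism by the same factor, so distrust has a polynomial price.

Our wrapper builds on the deletion-based output perturbation of Ghazi et al. (2023). It rewrites an arbitrary deletion-stable function as the minimizer of a strongly convex objective. The lower bound uses a family of datasets in which a few deletions leave only a few possible completions.

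## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what a published statistic reveals about any one user. The standard way to achieve it is to add noise in proportion to the sensitivity of the statistic, which requires a sensitivity bound that holds on all datasets. Such a bound is often unavailable. The statistic may be a program written by an outside analyst. It may also be stable when users are deleted from the actual data, yet unstable when outliers are inserted.

Jha and Raskhodnikova (2013) initiated the study of mechanisms that remain private when a claimed sensitivity bound is false. Cummings and Durfee (2020) and Kohli and Laskowski (2023) gave such mechanisms that evaluate the function only on subsets of the data. Linder et al. (2025) settled the real-valued case: error $O(1/\varepsilon)$, as for a trusted bound, is achievable by examining $O(\log(1/\delta)/\varepsilon)$ deletions.

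For vectors, a polynomial gap remained. As a tool for user-level convex optimization, Ghazi et al. (2023) built a wrapper with Euclidean error $\widetilde O(\sqrt d/\varepsilon^2)$, whereas a trusted bound gives $\widetilde O(\sqrt d/\varepsilon)$. To our knowledge, it was not known whether any loss is necessary. We determine the optimal error up to a constant factor, and show that the exponent of $1/\varepsilon$ in high dimensions is $3/2$.

### 1.1 Background

A *dataset* is a finite subset of a universe, with one element holding all the data of one user. Two datasets are *neighbors* if one is obtained from the other by deleting an element. We take $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and write $L:=\ln(1/\delta)$. The norm $\|\cdot\|$ is Euclidean unless stated otherwise.

**Definition 1.1 (DP).** Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is *$(\varepsilon,\delta)$-DP* if its outputs on any two neighbors are $(\varepsilon,\delta)$-close.

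By induction, if $\mathcal M$ is $(\varepsilon,\delta)$-DP and $|x\triangle x'|\le j$, then
$$\Pr[\mathcal M(x')\in E]\ \ge\ e^{-j\varepsilon}\Pr[\mathcal M(x)\in E]-j\delta. \tag{1}$$

**Privacy Wrappers.** Let $f$ map datasets to $\mathbb R^d$, and let $D_\lambda(x):=\{z\subseteq x:|x\setminus z|\le\lambda\}$. A *wrapper* has query access to $f$, outputs a vector or $\perp$, and is $(\varepsilon,\delta)$-DP for every $f$. It is *$\lambda$-local* if on input $x$ it queries only $D_\lambda(x)$. An algorithm has *error at most $\alpha$ at $x$* if, with probability at least $2/3$, it outputs a vector within $\alpha$ of $f(x)$.

We consider two claims that the analyst might make, both normalized to scale one.

- $f$ is *Lipschitz on* a family of datasets if $\|f(y)-f(z)\|\le1$ for all neighbors $y,z$ in the family. For the family $D_\lambda(x)$, this is the local deletion sensitivity condition of Ghazi et al.
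- The *down sensitivity* $\mathrm{DS}_\lambda f(x):=\max_{z\in D_\lambda(x)}\|f(x)-f(z)\|$ is at most one.

Our lower bounds assume that, for a sufficiently large absolute constant $C_0$,
$$\delta\le\big(\varepsilon/(2d)\big)^{C_0}. \tag{2}$$

### 1.2 Our Results

**Lipschitz Functions.** We give a wrapper with locality $\lambda=O(L/\varepsilon)$ whose error is
$$O\big(\min\{d/\varepsilon,\ \sqrt d\,L/\varepsilon^{3/2}\}\big)$$
whenever $f$ is Lipschitz on $D_\lambda(x)$ (Corollary 3.2). On such inputs it outputs exactly $f(x)$ plus data-independent noise. The bound $O(d/\varepsilon)$ holds in every norm.

**Bounded Down Sensitivity.** For every depth $\lambda$ above a constant multiple of $L/\varepsilon$, we give a $\lambda$-local wrapper whose error is
$$O\Big(1+\min\Big\{\frac d{\varepsilon\lambda},\ \frac1\varepsilon\sqrt{\frac{dL}\lambda}\Big\}\Big)$$
whenever $\mathrm{DS}_\lambda f(x)\le1$ (Corollary 3.2).

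**Tightness of our Error Bounds.** Under (2), both bounds are optimal up to constant factors (Theorems 5.1 and 4.1). Theorem 5.1 is our main result. It holds even if the algorithm knows $f$ completely, and even if accuracy is required only when $f$ is Lipschitz on *all* subsets of the input. The hard datasets have size $n\le\delta^{-1/2}$, so they lie in the customary regime $\delta\le1/n^2$.

Table 1 compares the bounds in the Lipschitz case.

| Dimension | Trusted bound | Untrusted (previous upper bound) | Untrusted (our results) |
|---|---|---|---|
| $d\le L$ | $\Theta(d/\varepsilon)$ | $O(d/\varepsilon)$ | $\Theta(d/\varepsilon)$ |
| $L\le d\le L^2/\varepsilon$ | $\Theta(\sqrt{dL}/\varepsilon)$ | $O(d/\varepsilon)$ | $\Theta(d/\varepsilon)$ |
| $d\ge L^2/\varepsilon$ | $\Theta(\sqrt{dL}/\varepsilon)$ | $O(\min\{d/\varepsilon,\sqrt d\,L^{3/2}/\varepsilon^2\})$ | $\Theta(\sqrt d\,L/\varepsilon^{3/2})$ |

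*Table 1: Euclidean error under (2). The trusted rates (Hardt and Talwar, 2010; Steinke and Ullman, 2016) were also the best lower bounds we know of for wrappers. The earlier $O(d/\varepsilon)$ bound follows from the extension lemma of Borgs et al. (2018) and is not local. The other earlier bound is Theorem 3.3 of Ghazi et al. (2023), stated there for replacement of a user.*

## 2 Technical Overview

Ghazi et al. combine two ideas. Minimizers of strongly convex objectives move little when a user is deleted. In addition, a deletion-stable function can be released privately by testing for a stable subset within $\kappa=O(L/\varepsilon)$ deletions and perturbing its value. Two such subsets can have values $\Theta(\kappa)$ apart, so the noise grows by a factor of $\kappa$.

**Making the Function a Strongly Convex Minimizer.** We apply the first idea inside the second. We score each vector $w$ by the number of deletions needed to make $f$ consistent with $w$. The low-scoring vectors form a set of diameter $O(\kappa)$, and we define a center of this set by a strongly convex program. Inserting or deleting a user changes the objective by $O(\kappa)$, so the center moves by only $O(\sqrt\kappa)$.

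**Sums of Nearly Orthogonal Vectors.** Suppose that users hold nearly orthogonal unit vectors. A group of $r$ users changes the sum by only $O(\sqrt r)$. Hence $\sqrt r$ times the sum behaves like a Lipschitz function at distances $r$ and above, yet it needs $\sqrt r$ times the usual noise. This gives the lower bound for down sensitivity.

**From Large Distances to Single Deletions.** For the Lipschitz lower bound, we keep the scaled sum only on an $r$-separated net of datasets, with $r=\Theta(L/\varepsilon)$. By (1), accuracy on the net implies weak accuracy everywhere, which suffices.

The difficulty is to define a Lipschitz function on all subsets of the net points, because different net points share subsets. We re-encode the data so that deleting $j$ users leaves at most $2j+1$ completions, and then average over the completions. One deletion can still enlarge the set of completions abruptly. We smooth out these jumps with a supermodular maximization.

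**Comparison to Previous Work.** Our private test follows Dwork and Lei (2009), Kohli and Laskowski (2023) and Ghazi et al. (2023). The noisy floor on subset sizes is used as in Linder et al. (2025). The score is related to inverse sensitivity (Asi and Duchi, 2020; Fang et al., 2022). The center is inspired by Minty's (1970) extension of $1/2$-Hölder maps into Hilbert space. Strong convexity was also used to stabilize particular statistics by Raskhodnikova and Smith (2015) and Kothari et al. (2022).

Random linear queries are standard hard instances (Hardt and Talwar, 2010; Lyu and Talwar, 2025). We need a version that tolerates a polynomially small success probability, and prove it directly. Nets as obstructions to Lipschitz extension go back to Johnson and Lindenstrauss (1984). Our encoding starts from the homology covers of high-girth graphs used in metric geometry by Arzhantseva et al. (2012) and Ostrovskii (2012).

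Afzali et al. (2026) recently studied vector-valued wrappers with no claimed bound. For functions with a finite range, their output lies in the convex hull of $f(D_\lambda(x))$ at depth $\widetilde O(d^{2.5}L/\varepsilon)$, up to a factor depending on the range. Our wrappers do not give this convex hull guarantee. Our lower bound does apply to it: Theorem 4.1 shows that even Euclidean error $O(\mathrm{DS}_\lambda f(x))$ requires $\lambda=\Omega(d/\varepsilon)$.

## 3 Output Perturbation for Untrusted Functions

Let $\bar\varepsilon:=\varepsilon/3$, $\bar\delta:=\delta/3$ and $\kappa:=\lceil\ln(1/\bar\delta)/\bar\varepsilon\rceil$. Our wrapper, Algorithm 1, has a Gaussian option and an exponential option.

**Theorem 3.1.** *For every integer $\tau\ge2\kappa$, Algorithm 1 with either option is a $17\tau$-local $(\varepsilon,\delta)$-DP wrapper.*

1. *Suppose $f$ is Lipschitz on $D_{17\tau}(x)$. The Gaussian option outputs $f(x)+\mathcal N(0,\sigma^2I)$ with $\sigma=O(\sqrt{\tau L}/\varepsilon)$. The exponential option outputs $f(x)+Z$, where $Z$ has density proportional to $e^{-\varepsilon\|Z\|/12}$ and $\mathbb E\|Z\|=12d/\varepsilon$.*
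2. *Suppose $\mathrm{DS}_{17\tau}f(x)\le\tau$. The two options have error $O(\tau+\sqrt{d\tau L}/\varepsilon)$ and $O(\tau+d/\varepsilon)$, respectively.*

*The statements about the exponential option hold for every norm on $\mathbb R^d$.*

Apply part 1 with $\tau=2\kappa$. Apply part 2 to $\tau f$ with $\tau=\lfloor\lambda/17\rfloor$, and divide the output by $\tau$. Choosing the better option in each case gives the following.

**Corollary 3.2.** *There is a $34\kappa$-local wrapper with error $O(\min\{d/\varepsilon,\sqrt dL/\varepsilon^{3/2}\})$ whenever $f$ is Lipschitz on $D_{34\kappa}(x)$. For every $\lambda\ge34\kappa$, there is a $\lambda$-local wrapper with error $O(1+\min\{d/(\varepsilon\lambda),\sqrt{dL/\lambda}/\varepsilon\})$ whenever $\mathrm{DS}_\lambda f(x)\le1$.*

### 3.1 A Deletion Score & Its Sensitivity

Fix an integer floor $\ell$, which may be negative. For a dataset $x$ with $|x|\ge\ell+16\tau$ and a vector $w$, define
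$$s(w;x):=\min_{y\subseteq x,\ |y|\ge\ell}\Big\{|x\setminus y|+\max_{z\subseteq y,\ |z|\ge\ell}\big(\|w-f(z)\|-|y\setminus z|\big)\Big\}.$$
Call a minimizing $y$ a *witness*. Taking $z=y$ shows that a witness satisfies
$$s(w;x)\ge|x\setminus y|+\|w-f(y)\|. \tag{3}$$
The score is nonnegative and continuous in $w$, and it tends to infinity with $\|w\|$. We may therefore define
$$\rho(x):=\min_w s(w;x),\qquad A(x):=\{w:s(w;x)\le7\tau\},$$
and $A(x)$ is compact.

**Lemma 3.3.** *Let $x,x'$ be neighbors, both of size at least $\ell+16\tau$.*

*(a) If $s(w;x)<16\tau$, then $s(w;x')\le s(w;x)+1$.*

*(b) If $s(w;x),s(w';x)\le8\tau$, then $\|w-w'\|\le s(w;x)+s(w';x)$.*

*(c) Suppose $|x|\le\ell+17\tau$. Then $s(f(x);x)\le\mathrm{DS}_{17\tau}f(x)$. If $f$ is Lipschitz on $D_{17\tau}(x)$, then $s(w;x)=\|w-f(x)\|$ for all $w$.*

*Proof.* (a) Let $y$ be a witness for $s(w;x)$. By (3), $|y|>\ell$. If $y\subseteq x'$, use $y$ for $x'$; the first term grows by at most one. Otherwise $x'=x\setminus\{i\}$ with $i\in y$, and we use $y\setminus\{i\}$. The first term is then unchanged. The maximum ranges over fewer sets $z$, and each remaining term grows by one.

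(b) Let $y,y'$ be witnesses for $w,w'$, and let $z=y\cap y'$. By (3), $|z|\ge|x|-16\tau\ge\ell$. Since $|y\setminus z|\le|x\setminus y'|$,
$$\|w-f(z)\|\le s(w;x)-|x\setminus y|+|x\setminus y'|.$$
Add the symmetric inequality for $w'$ and use the triangle inequality.

(c) Taking $y=x$ gives the first claim. In the Lipschitz case, $\|f(x)-f(z)\|\le|x\setminus z|$ on $D_{17\tau}(x)$. Taking $y=x$ then gives $s(w;x)\le\|w-f(x)\|$, and (3) gives the reverse inequality. ∎

### 3.2 Sensitivity of the Strongly Convex Center

Call $x$ *admissible* if $|x|\ge\ell+16\tau$ and $\rho(x)\le2\tau$. For admissible $x$, let
$$\Phi_x(\theta):=\max_{w\in A(x)}\big\{\|\theta-w\|^2-64\tau\,s(w;x)\big\},\qquad q_x(\theta):=\min_{w\in A(x)}\big\{\|\theta-w\|+2s(w;x)\big\}.$$
The function $\Phi_x(\theta)-\|\theta\|^2$ is a maximum of affine functions. Hence $\Phi_x$ is $2$-strongly convex and has a unique minimizer $\theta^*(x)$. Projecting onto the convex hull of $A(x)$ increases no distance to a point of $A(x)$, so $\theta^*(x)$ lies in this hull.

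**Lemma 3.4.** *If $x,x'$ are admissible neighbors, then $\|\theta^*(x)-\theta^*(x')\|\le8\sqrt\tau$, and $|q_x(\theta)-q_{x'}(\theta)|\le2$ for all $\theta$.*

*Proof.* Let $\mathcal K$ be the convex hull of $A(x)\cup A(x')$. By Lemma 3.3(a), every $w$ in this union has $s(w;x)\le8\tau$. By Lemma 3.3(b), $\mathcal K$ has diameter at most $16\tau$.

Fix $\theta\in\mathcal K$ and let $w$ attain $\Phi_x(\theta)$. Comparing $w$ with a vector of score $\rho(x)$ gives
$$256\tau^2-64\tau\,s(w;x)\ \ge\ \Phi_x(\theta)\ \ge\ -128\tau^2,$$
so $s(w;x)\le6\tau$. Lemma 3.3(a) now gives $w\in A(x')$ and $\Phi_{x'}(\theta)\ge\Phi_x(\theta)-64\tau$. By symmetry, $|\Phi_x-\Phi_{x'}|\le64\tau$ on $\mathcal K$. For $\theta=\theta^*(x)$ and $\theta'=\theta^*(x')$, strong convexity yields
$$2\|\theta-\theta'\|^2\le\big(\Phi_x(\theta')-\Phi_x(\theta)\big)+\big(\Phi_{x'}(\theta)-\Phi_{x'}(\theta')\big)\le128\tau.$$

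For the second claim, let $w$ attain $q_x(\theta)$ and let $w_0$ have score $\rho(x)$. By Lemma 3.3(b),
$$\|\theta-w\|+2s(w;x)\le\|\theta-w_0\|+2\rho(x)\le\|\theta-w\|+s(w;x)+3\rho(x).$$
Again $s(w;x)\le6\tau$, so $w\in A(x')$ and $q_{x'}(\theta)\le q_x(\theta)+2$. The reverse inequality is symmetric. ∎

> **Algorithm 1: CenterOutputPert**
>
> **Input:** Dataset $x$, function $f$. **Parameters:** $\varepsilon,\delta,\tau$.
>
> 1. Draw independent $R_1,R_2\in\{0,\dots,2\kappa\}$, with mass at $t$ proportional to $e^{-\bar\varepsilon|t-\kappa|}$.
> 2. Set $\ell\gets|x|-16\tau-R_1$.
> 3. If $\lceil\rho(x)\rceil+R_2>2\tau$, return $\perp$.
> 4. *Gaussian option:* return $\theta^*(x)+\mathcal N(0,\sigma^2I)$, where $\sigma=16\sqrt{\tau\ln(2/\bar\delta)}/\bar\varepsilon$.
>
>    *Exponential option:* return a sample with density proportional to $e^{-\bar\varepsilon q_x(\theta)/4}$.

We use the following standard form of composition, proved in Appendix A.

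**Observation 3.5.** *Let $T,T'$ be $(\varepsilon_1,\delta_1)$-close discrete random variables. Suppose the distributions $Q_t,Q'_t$ are $(\varepsilon_2,\delta_2)$-close for every $t$ in both supports. Then the mixtures $Q_T$ and $Q'_{T'}$ are $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$-close.*

*Proof of Theorem 3.1.* We always have $16\tau\le|x|-\ell\le17\tau$, which proves locality.

**Privacy Analysis.** Let $x,x'$ be neighbors. Each endpoint of the distribution in Line 1 has mass at most $\bar\delta$, so $R_1$ and $R_1+1$ are $(\bar\varepsilon,\bar\delta)$-close. The two floors are therefore $(\bar\varepsilon,\bar\delta)$-close.

Fix a floor that is possible under both inputs. The test in Line 3 is unchanged if we replace $\lceil\rho\rceil$ by $\min\{\lceil\rho\rceil,3\tau\}$. By Lemma 3.3(a), this integer differs by at most one between $x$ and $x'$. Hence the outcomes of the test are $(\bar\varepsilon,\bar\delta)$-close.

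If both inputs can pass the test, both are admissible, and Lemma 3.4 applies. Two Gaussians with covariance $\sigma^2I$ and means at distance at most $\Delta$ are $(\bar\varepsilon,\bar\delta)$-close when $\sigma>\Delta\sqrt{2\ln(1.25/\bar\delta)}/\bar\varepsilon$ (Dwork and Roth, 2014, Theorem A.1). This covers the Gaussian option. In the exponential option, the unnormalized densities and their integrals each differ by a factor of at most $e^{\bar\varepsilon/2}$. Two applications of Observation 3.5 give $(\varepsilon,\delta)$-DP.

**Accuracy Analysis.** In both parts, Lemma 3.3(c) gives $s(f(x);x)\le\tau$, so the test always passes.

In part 1, $s(w;x)=\|w-f(x)\|$. Thus $\Phi_x$ is invariant under reflection through $f(x)$, and uniqueness gives $\theta^*(x)=f(x)$. Also $q_x(\theta)=\|\theta-f(x)\|$. The norm of the resulting noise $Z$ has a Gamma distribution with shape $d$ and rate $\beta:=\varepsilon/12$.

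In part 2, Lemma 3.3(b) places $A(x)$, and hence $\theta^*(x)$, within $8\tau$ of $f(x)$. This proves the Gaussian bound. The same lemma gives
$$\|\theta-f(x)\|-\tau\le q_x(\theta)\le\|\theta-f(x)\|+2\tau.$$
The output density of the exponential option is therefore at most $e^{3\beta\tau}$ times that of $f(x)+Z$. Since $\mathbb E e^{\beta\|Z\|/2}=2^d$, the output is farther than $t$ from $f(x)$ with probability at most $2^de^{3\beta\tau-\beta t/2}$. This is at most $1/3$ for some $t=O(\tau+d/\varepsilon)$. ∎

## 4 Lower Bound for Bounded Down Sensitivity

**Theorem 4.1.** *Assume (2), and let $\lambda\ge1$ be an integer. There is a function $f$ on a finite universe, with $\mathrm{DS}_\lambda f(x)\le1$ for all $x$, such that every $(\varepsilon,\delta)$-DP algorithm has error*
$$\Omega\big(1+\min\{d/(\varepsilon\lambda),\ \sqrt{dL/\lambda}/\varepsilon\}\big)$$
*at some dataset of size at most $\delta^{-1/2}$.*

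In this section and the next, set
$$m:=\lfloor\delta^{-1/8}\rfloor,\qquad k:=\Big\lfloor\frac{\ln m}{16\varepsilon}\Big\rfloor,\qquad b:=\lfloor d/L\rfloor,\qquad p:=\tfrac12m^{-1/8}.$$
For $C_0$ large enough, (2) ensures that $m$ and $k$ exceed any desired absolute constant, that $k=\Theta(L/\varepsilon)$, and that $d,k,L\le m^{1/20}$. Note also that $e^{-2k\varepsilon}\ge m^{-1/8}$ and $\ln(2m+2)\le L$.

We need two standard facts, proved in Appendix A. The first handles low dimensions.

**Lemma 4.2.** *If $b<576$, there is a function, Lipschitz on all datasets over a finite universe, for which every $(\varepsilon,\delta)$-DP algorithm has error $\Omega(d/\varepsilon)$ at some dataset of size at most $\delta^{-1/2}$.*

**Lemma 4.3.** *There are $a_1,\dots,a_m\in\{\pm1\}^d$ such that $\|\sum_i\xi_ia_i\|\le3\sqrt{dj}$ for every $\xi\in\{-1,0,1\}^m$ with $j\le b$ nonzero entries.*

Suppose now that $b\ge576$. For $u\in\{0,1\}^m$ and an integer $r\ge1$, define
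$$a(u):=\sum_iu_ia_i,\qquad g_r(u):=\frac{\sqrt{\min\{r,b\}}}{6\sqrt d}\,a(u).$$
Let $u,v$ differ in $j$ bits. Splitting these bits into blocks of size $b$ and a remainder gives $\|a(u)-a(v)\|\le3\sqrt d\,(j/\sqrt b+\sqrt j)$. Hence
$$\|g_r(u)-g_r(v)\|\le\tfrac12\big(j+\sqrt{rj}\big)\le\max\{r,j\}. \tag{4}$$

The next lemma shows that $g_r$ is hard to release, even with small success probability.

**Lemma 4.4.** *Let $b\ge576$, and let $\mathcal M$ be an algorithm on $\{0,1\}^m$ that is $(2\varepsilon,4\delta)$-DP with respect to flipping one bit. If $\Pr[\|\mathcal M(u)-g_r(u)\|\le\alpha]\ge p$ for uniform $u$, then $\alpha\ge k\sqrt{b\min\{r,b\}}/72$.*

The error vector has too little entropy to depend on a typical input bit. It therefore behaves like data-independent noise, to which we apply a packing argument with bounded overlap.

*Proof.* Suppose not. After rescaling, $\mathcal M$ estimates $a(u)$ within some $\alpha'<k\sqrt{db}/12$ with probability at least $p$. Round its output to $\mathbb Z^d$, and let
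$$E:=\{z\in\mathbb Z^d:\|z\|\le\alpha'+\sqrt d/2\},\qquad B:=\{z\in\mathbb Z^d:\|z\|<k\sqrt{db}/6\}.$$
Since $\sqrt b\ge24$, we have $E+ja_i\subseteq B$ for all $i$ and all $0\le j\le k$. Let $Y:=\mathcal M(u)-a(u)$ if this is a point of $B$, and $Y:=\perp$ otherwise. Let $\nu$ be the law of $Y$, so that $\nu(E)\ge p$. Let $\nu_{i,0}$ and $\nu_{i,1}$ be its laws given $u_i=0$ and $u_i=1$.

**Shifting the Error.** We have $B\subseteq[-m,m]^d$, and the bits of $u$ are independent. Thus
$$\sum_iI(u_i;Y)\le H(Y)\le d\ln(2m+2)\le dL.$$
Call $i$ *good* if $I(u_i;Y)\le2dL/m$. At least $m/2$ indices are good. For good $i$, both $\nu_{i,0}$ and $\nu_{i,1}$ have KL divergence at most $4dL/m$ from $\nu$. By Pinsker's inequality, both are within total variation distance $\eta:=\sqrt{2dL/m}$ of $\nu$.

Suppose $F$ and $F+a_i$ are subsets of $B$. Changing $u_i$ from $0$ to $1$ adds $a_i$ to $a(u)$, so privacy gives $\nu_{i,1}(F)\le e^{2\varepsilon}\nu_{i,0}(F+a_i)+4\delta$. For good $i$, since $4\delta\le\eta$, this implies $\nu(F+a_i)\ge e^{-2\varepsilon}\nu(F)-3\eta$. Iterating $k$ times,
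$$\nu(F+ka_i)\ge m^{-1/8}\nu(F)-3k\eta\qquad\text{for all }F\subseteq E\text{ and good }i. \tag{5}$$

**Bounding the Overlap.** Each $z\in B$ has $|\langle z,a_i\rangle|\ge kd/2$ for fewer than $b$ indices $i$. Otherwise, summing $b$ such vectors with suitable signs and applying Lemma 4.3 would give $bkd/2\le3\sqrt{db}\,\|z\|<bkd/2$.

Let $E_i:=\{z\in E:\langle z,a_i\rangle\ge-kd/2\}$. Each point of $E$ is missing from fewer than $b$ of these sets. Each $z\in E_i+ka_i$ lies in $B$ and has $\langle z,a_i\rangle\ge kd/2$. Therefore
$$\sum_{i\text{ good}}\nu(E_i)\ge(m/2-b)p\ge mp/4,\qquad\sum_{i\text{ good}}\nu(E_i+ka_i)\le b.$$
Summing (5) over good $i$ now yields
$$m^{1/20}\ge b\ge m^{3/4}/8-3k\sqrt{2dLm}\ge m^{3/4}/8-5m^{3/5},$$
which is false for large $m$. ∎

*Proof of Theorem 4.1.* It suffices to give a hard function for each of the two summands.

For the constant term, assign to $20$ singleton datasets $20$ points spaced $1/20$ apart on a unit segment. Let $f$ take all its other values on the same segment. If the error were less than $1/40$ at each singleton, (1) would give $20$ disjoint events, each of probability at least $2/(3e)-\delta$ on the empty dataset. This is impossible.

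For the second term, if $b<576$, divide the function of Lemma 4.2 by $\lambda$. Otherwise, identify subsets of $[m]$ with $\{0,1\}^m$ and take $f=g_\lambda/\lambda$. By (4), $\mathrm{DS}_\lambda f\le1$ everywhere. By Lemma 4.4, the error at some dataset is at least $k\sqrt{b\min\{\lambda,b\}}/(72\lambda)$. Substituting $k=\Theta(L/\varepsilon)$ and $b=\Theta(d/L)$ completes the proof. ∎

## 5 Lower Bound for Lipschitz Functions

**Theorem 5.1.** *Assume (2). There are a function $f$ on a finite universe and a family $V_0$ of datasets, each of size at most $\delta^{-1/2}$, such that $f$ is Lipschitz on the subsets of every $x\in V_0$, and every $(\varepsilon,\delta)$-DP algorithm has error*
$$\Omega\big(\min\{d/\varepsilon,\ \sqrt d\,L/\varepsilon^{3/2}\}\big)$$
*at some $x\in V_0$.*

The main step converts a function that is Lipschitz only at distances $r$ and above into one that is Lipschitz under every single deletion.

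**Proposition 5.2.** *Let $m\ge3$ and $1\le r\le m$ be integers. Let $g:\{0,1\}^m\to\mathbb R^d$ satisfy $g(0)=0$ and $\|g(u)-g(v)\|\le\max\{r,\|u-v\|_1\}$. There are a nonempty finite family $V$ of datasets of a common size $n=O(m^3)$, a subfamily $V_0$, a map $\pi:V\to\{0,1\}^m$, involutions $T_1,\dots,T_m$ of $V$ (called moves), and a function $f$ such that:*

1. *$T_i$ replaces one element of the dataset and flips exactly bit $i$ of $\pi$.*
2. *Every $x\in V$ is fewer than $r$ moves from $V_0$.*
3. *For every $x\in V_0$, we have $f(x)=g(\pi(x))/5$, and $f$ is Lipschitz on the subsets of $x$.*

We first deduce the theorem from the proposition.

*Proof of Theorem 5.1.* By Lemma 4.2, we may assume $b\ge576$. Apply Proposition 5.2 with $r=k$ and $g=g_k$, which is allowed by (4). The datasets have size $O(\delta^{-3/8})$, which is at most $\delta^{-1/2}$ for large $C_0$.

Let $\mathcal A$ be $(\varepsilon,\delta)$-DP with error at most $\alpha$ throughout $V_0$. Given $x\in V$, choose $x_0\in V_0$ fewer than $k$ moves away. Then $|x\triangle x_0|\le2k$, so (1) gives
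$$\Pr[\|\mathcal A(x)-f(x_0)\|\le\alpha]\ge\tfrac23m^{-1/8}-2k\delta\ge p.$$
On this event, (4) gives $\|5\mathcal A(x)-g_k(\pi(x))\|\le5\alpha+k$.

Define $\mathcal M(u):=5\mathcal A(x)$, where $x$ is uniform in $\pi^{-1}(u)$. If $u,u'$ differ only in bit $i$, then $T_i$ is a bijection between their fibers. In particular, all fibers are nonempty. This bijection replaces one element, so $\mathcal M$ is $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP, and hence $(2\varepsilon,4\delta)$-DP. Lemma 4.4 gives
$$5\alpha+k\ge k\sqrt{b\min\{k,b\}}/72.$$
Since $b\ge576$ and $k\ge36$, the right side is at least $2k$. Thus $\alpha=\Omega(\min\{kb,k^{3/2}b^{1/2}\})$. Substituting $k=\Theta(L/\varepsilon)$ and $b=\Theta(d/L)$ gives the claim. ∎

The rest of this section proves Proposition 5.2.

### 5.1 Datasets with Few Completions

Finite $m$-regular graphs of arbitrarily large girth exist (Erdős and Sachs, 1963). Passing to the bipartite double cover, we obtain a finite $m$-regular bipartite graph $\Gamma$ of girth greater than $8m+1$. By Kőnig's theorem, its edges split into perfect matchings $M_1,\dots,M_m$. We also need a second partition of the edges, constructed in Appendix B.

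**Lemma 5.3.** *The edges of $\Gamma$ can be colored with $n=O(m^3)$ colors so that the following holds. For every set $S$ of at most $4m$ colors, each component of the spanning subgraph $\Gamma_S$ formed by those colors is a tree with at most $2|S|$ edges.*

View edge sets as vectors over $\mathbb F_2$, and let $\partial\xi$ be the indicator vector of the odd-degree vertices of $\xi$. Fix a vertex $o$. Let $V$ consist of the edge sets $\xi$ with $\partial\xi=\mathbf 1_o+\mathbf 1_v$ for some vertex $v$. This vertex is unique, and we call it the *head* of $\xi$. For example, the empty set has head $o$. We identify $\xi$ with the dataset
$$\big\{(j,\ \text{the set of edges of }\xi\text{ with color }j):j\in[n]\big\}.$$

Let $\pi_i(\xi):=|\xi\cap M_i|\bmod2$. Let $T_i$ toggle the edge of $M_i$ at the head. This moves the head to the other end of that edge, so $T_i$ is an involution satisfying property 1.

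Let $V_0$ be a maximal subfamily whose members are pairwise at least $r$ moves apart. Maximality gives property 2.

For a subset $y$ of a dataset in $V$, let $C(y):=\{x\in V:y\subseteq x\}$ be its set of *completions*, and let $c(y):=|C(y)|$.

**Lemma 5.4.** *If $n-|y|\le4m$, then $c(y)\le2(n-|y|)+1$, and any two members of $C(y)$ are fewer than $c(y)$ moves apart.*

*Proof.* Fix $\xi\in C(y)$, and let $S$ be the set of indices missing from $y$. A member $\xi'$ of $V$ lies in $C(y)$ exactly when all edges of $\xi+\xi'$ lie in the forest $\Gamma_S$. The vector $\partial(\xi+\xi')$ is the sum of the indicators of the two heads. In a forest, this forces $\xi+\xi'$ to be the path joining the heads, which is empty if they coincide. Conversely, every path in $\Gamma_S$ starting at the head of $\xi$ gives a completion.

Thus $C(y)$ is in bijection with the vertices of one tree of $\Gamma_S$, and the edges of that tree correspond to moves. Both claims follow from Lemma 5.3. ∎

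### 5.2 Extending the Function to All Subsets

*Proof of Proposition 5.2.* It remains to construct $f$. Let $G:=g\circ\pi$, so that $\|G\|\le m$ on $V$. Let $\mathcal H$ be the family of all subsets of members of $V_0$.

**Averaging over Completions.** For $z\in\mathcal H$ with $n-|z|\le4m$, choose $x_0\in V_0\cap C(z)$ and define
$$\varphi(z):=\frac{\sum_{x\in C(z)}G(x)+(r-c(z))_+\,G(x_0)}{\max\{r,c(z)\}}.$$
The choice of $x_0$ does not matter. If $c(z)\ge r$, its coefficient is zero. Otherwise $x_0$ is unique, by Lemma 5.4 and the separation of $V_0$.

We claim that for two such sets $z'\subseteq z$,
$$\|\varphi(z)-\varphi(z')\|\le c(z')-c(z). \tag{6}$$
Use the same $x_0$ for both sets. Then $\varphi(z)$ and $\varphi(z')$ are means of $G$ under two distributions on $C(z')$. In passing from $z$ to $z'$, no point of $C(z)$ gains mass. The total variation distance is therefore the mass of the new points, namely $(c(z')-c(z))/\max\{r,c(z')\}$. By Lemma 5.4 and the hypothesis on $g$, the set $G(C(z'))$ has diameter at most $\max\{r,c(z')\}$. Multiplying these two quantities proves (6).

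**Smoothing the Number of Completions.** Let $y\in\mathcal H$ with $n-|y|\le m$, and let $t\in[0,1/4]$. Define
$$\psi_t(z):=|z|+t\,c(z),\qquad\Psi_y(t):=\max\{\psi_t(z):z\subseteq y,\ n-|z|\le4m\}.$$
By Lemma 5.4, any maximizer $z$ satisfies
$$|z|+t\big(2(n-|z|)+1\big)\ge\psi_t(z)\ge\psi_t(y)\ge|y|+t.$$
Since $t\le1/4$, this rearranges to
$$n-|z|\le2(n-|y|)\le2m. \tag{7}$$

We now use the lattice argument of Topkis (1978). We have $C(z\cup z')=C(z)\cap C(z')$ and $C(z\cap z')\supseteq C(z)\cup C(z')$. Hence $\psi_t$ is supermodular:
$$\psi_t(z\cup z')+\psi_t(z\cap z')\ge\psi_t(z)+\psi_t(z').$$
Let $y'\subseteq y$ with $n-|y'|\le m$, and let $z,z'$ be maximizers for $y,y'$, respectively. The union $z\cup z'$ is feasible for $y$, so $\psi_t(z\cup z')\le\psi_t(z)$. By (7), the intersection $z\cap z'$ is feasible for $y'$. Supermodularity then shows that it is a maximizer for $y'$.

The case $y'=y$ shows that there is a smallest maximizer under inclusion, which we call $z_t(y)$. The general case gives
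$$z_t(y')\subseteq z_t(y). \tag{8}$$

The function $\Psi_y$ is a maximum of finitely many affine functions of $t$. Thus $z_t(y)$ is piecewise constant in $t$, and $\Psi_y'(t)=c(z_t(y))$ at all but finitely many points. Since $\Psi_y(0)=|y|$,
$$\int_0^{1/4}c(z_t(y))\,dt=\Psi_y(1/4)-|y|. \tag{9}$$

Define $F(y):=4\int_0^{1/4}\varphi(z_t(y))\,dt$. Suppose $y'$ is obtained from $y$ by one deletion and $n-|y'|\le m$. Every set feasible for $y'$ is feasible for $y$, so $\Psi_{y'}\le\Psi_y$. By (6), (8) and (9),
$$\|F(y)-F(y')\|\le4\int_0^{1/4}\big(c(z_t(y'))-c(z_t(y))\big)\,dt=4\big(\Psi_{y'}(1/4)-\Psi_y(1/4)+1\big)\le4.$$
Moreover, $\|F(y)\|\le m$, because $F(y)$ is an average of values of $G$. For $x\in V_0$, (7) forces $z_t(x)=x$, so $F(x)=G(x)$.

**Tapering to Zero.** For $y\in\mathcal H$ with $n-|y|\le m$, set
$$f(y):=\frac15\Big(1-\frac{n-|y|}m\Big)F(y),$$
and set $f:=0$ on all other datasets. If two neighbors in $\mathcal H$ both have size at least $n-m$, their values differ by at most $(4+m/m)/5=1$. For any other pair of neighbors in $\mathcal H$, both values are zero. Finally, $f=G/5$ on $V_0$. This proves property 3. ∎

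## 6 Discussion & Open Problems

Our bounds concern accuracy. Algorithm 1 makes $|x|^{O(\tau)}$ queries, and we make no claim of computational efficiency. Linder et al. (2025) prove query lower bounds of the form $|x|^{\Omega(L/\varepsilon)}$ already for real-valued functions with a large range.

The datasets in Theorem 5.1 have polynomial size, but each user holds a very long record. It remains open whether the same lower bound holds over a universe of polynomial size. We also do not determine the optimal error when $\delta$ is too large for (2).

Another question is how the price depends on the norm. In $\ell_1$, the exponential option adds independent Laplace noise of scale $12/\varepsilon$ to each coordinate, which is within a constant factor of the trusted Laplace mechanism. In $\ell_2$, the price reaches $\sqrt{L/\varepsilon}$. It would be interesting to characterize the norms for which it stays bounded.

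## A Proofs of Auxiliary Results

*Proof of Observation 3.5.* Let $P,P'$ be the mass functions of $T,T'$, and let $\omega(t):=\min\{P(t),e^{\varepsilon_1}P'(t)\}$. Then $\sum_t(P(t)-\omega(t))\le\delta_1$, and $\omega$ vanishes outside the common support. For any event $E$,
$$\sum_tP(t)Q_t(E)\le\delta_1+\sum_t\omega(t)\big(e^{\varepsilon_2}Q'_t(E)+\delta_2\big)\le\delta_1+\delta_2+e^{\varepsilon_1+\varepsilon_2}\sum_tP'(t)Q'_t(E).$$
The other direction is symmetric. ∎

*Proof of Lemma 4.2.* Let $d':=\min\{d,\lfloor L/4\rfloor\}$. Since $d<576L$, we have $d'=\Omega(d)$. By a volume argument, the unit ball of $\mathbb R^{d'}\subseteq\mathbb R^d$ contains a $1/20$-separated set $P$ of at least $20^{d'}$ points. Let $t:=\lceil d'/\varepsilon\rceil$. On the universe $P\times[t]$, define the Lipschitz function $f(x):=\sum_{(v,j)\in x}v$.

Suppose the error is at most $\alpha<t/40$ at each dataset $\{v\}\times[t]$. The balls of radius $\alpha$ around the points $tv$ are disjoint. We have $t\varepsilon\le2d'$, and (2) gives $e^{-2d'}\ge\sqrt\delta\ge6t\delta$. By (1), each ball has probability at least $e^{-2d'}/2$ on the empty dataset. These probabilities sum to at least $(20/e^2)^{d'}/2>1$, a contradiction. ∎

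*Proof of Lemma 4.3.* Choose all entries as independent uniform signs. Fix $\xi$ with $j\ge1$ nonzero entries. Each coordinate $X$ of $\sum_i\xi_ia_i$ is a sum of $j$ independent signs. For an independent standard Gaussian $\gamma$,
$$\mathbb E\,e^{X^2/(4j)}=\mathbb E\,e^{\gamma X/\sqrt{2j}}\le\mathbb E\,e^{\gamma^2/4}=\sqrt2.$$
The coordinates are independent, so the bound fails for $\xi$ with probability at most $2^{d/2}e^{-9d/4}<e^{-d}$. There are at most $(2m+1)^b\le e^{Lb}\le e^d$ choices of $\xi$, and a union bound finishes the proof. ∎

## B Proof of Lemma 5.3

The argument follows the approach to acyclic coloring of Alon et al. (1991), and uses two standard results.

- **Local lemma** (Alon and Spencer, 2016, Lemma 5.1.1). Consider finitely many events $B_F$ with a dependency graph $\sim$. If there are weights $\chi_F\in[0,1)$ with $\Pr[B_F]\le\chi_F\prod_{F'\sim F}(1-\chi_{F'})$ for all $F$, then with positive probability none of the events occurs.
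- **Connected sets** (see, e.g., Borgs et al., 2013). In a graph of maximum degree at most $\Delta$, each vertex lies in at most $(e\Delta)^j$ connected sets of $j$ vertices.

*Proof of Lemma 5.3.* Let $J:=8m+1$ and $n:=\lceil(24em)^2J\rceil$. Color the edges independently and uniformly from $[n]$. For each connected edge set $F$ of size $1\le j\le J$, let $B_F$ be the event that $F$ receives fewer than $j/2$ colors. In that event, more than $j/2$ of its edges repeat the color of an earlier edge of $F$, in any fixed order. Hence
$$\Pr[B_F]\le2^j(J/n)^{j/2}\le(12em)^{-j}.$$

Let $F\sim F'$ when the two sets share an edge, and set $\chi_F:=(8em)^{-|F|}$. The line graph of $\Gamma$ has degree less than $2m$. The weights of the sets containing a given edge therefore sum to at most $\sum_{j\ge1}4^{-j}=1/3$. It follows that
$$\chi_F\prod_{F'\sim F}(1-\chi_{F'})\ge(8em)^{-j}(2/3)^j=(12em)^{-j}.$$
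By the local lemma, some coloring avoids every $B_F$.

Now let $|S|\le4m$. A component of $\Gamma_S$ with more than $2|S|$ edges would contain a connected set of $2|S|+1\le J$ edges with at most $|S|$ colors, which is excluded. Every component therefore has at most $2|S|\le8m$ edges, and the girth of $\Gamma$ forces it to be a tree. ∎
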